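\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RKL}{R_{\mathrm{KL}}}
\newcommand{\RH}{R_{\mathrm{H}}}
\newcommand{\tn}{\tilde n}

\title{Finite-sample risk bounds for multinomial estimation from surveys with known observation channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $m$ on $d$ cells is estimated from independent surveys that jointly identify it. Each survey sees the cells through an arbitrary known channel, such as grouping or misclassification. Let $v_c(m)$ be the Cram\'er--Rao variance for cell $c$, and let $\Psi=\sup_m\sum_c\min\{v_c/m_c,\sqrt{v_c}\}$. Suppose that every survey has at least $2\log_2N$ of the $N$ units and that $\Psi\le(\log 40d)^{-1/2}$. We prove that the minimax risks over the whole simplex, for Kullback--Leibler loss $D[m:\widehat m]$ and for squared Hellinger loss, lie between $\Psi/\sqrt{\log d}$ and $\Psi$, up to absolute constants. For Hellinger loss this gap is optimal up to a factor $\sqrt{\log\log d}$. Under similar conditions, an explicit estimator is locally optimal in Hellinger risk up to logarithmic factors. We also determine, up to absolute constants and whenever the effective sample size is at least $d$, the value of the best non-adaptive prior survey whose categories merge at least $J$ cells, $3\le J\le d/2$. For example, $n^*$ reports of random triples alone give the minimax rate $(d/n^*)^{3/4}$ when $3d\le n^*\le d^5$.
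\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary 62D10, 62H17

\section{Introduction}
A survey that classifies every unit completely is seldom the only source of data on a population. Other surveys may have used broader categories, omitted some questions, or recorded some answers wrongly. Likelihood methods for incomplete categorical data are classical (e.g., Chen and Fienberg \cite{CF}, Heitjan and Rubin \cite{HR}). Sheena \cite{Sheena} asked how much such additional data are worth, and measured their value by a ``required sample size.'' He considered a complete ``present'' survey of size $n$ on $d$ cells and a ``prior'' survey of size $n^*$ on $I$ unions of cells. In the full model, the leading term of his expansion for the Kullback--Leibler risk of the pooled maximum likelihood estimator is
\begin{equation}\label{sheena}
\frac12\Bigl(\frac{I-1}{n+n^*}+\frac{d-I}{n}\Bigr).
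\end{equation}
His second-order terms and simulations show that this expression can mislead when the table is large relative to the sample.

For the same design, Hamura \cite{Hamura} proved dominance results for Jeffreys Bayes estimators. Erol and Zheng \cite{EZ} studied its first-order minimax risk under $f$-divergences, with $d$ fixed, probabilities bounded away from zero, and $n=o(n^*)$. Minimax theory for Kullback--Leibler loss on the whole simplex is well developed for complete observations (Braess and Sauer \cite{BS}, Mourtada \cite{Mourtada}). For indirect observations, the finite-sample results known to us concern norm losses \cite{BHO,FKKT,KBR} or a single linear functional \cite{JN09,PW}. A divergence is harder to treat, because the unknown small probabilities determine both the weights in the loss and the best way to combine the surveys. This paper gives a finite-sample replacement for \eqref{sheena} that applies to any number of surveys, with any known relationship to the cells.

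Let $\Delta$ be the closed simplex of probability vectors $m=(m_1,\ldots,m_d)$, $d\ge2$. Survey $k\in\{1,\ldots,K\}$ has $n_k\ge1$ units. All units are independent and fall in cell $c$ with probability $m_c$. A unit of survey $k$ in cell $c$ gives an answer $y$, from a finite set, with known probability $Q_k(y\mid c)$. Answers that are impossible for every cell are omitted. We write
\[
q_k(y;u)\triangleq\sum_cQ_k(y\mid c)u_c,\qquad N\triangleq\sum_kn_k,\qquad \nu\triangleq\min_kn_k,\qquad L\triangleq\log(40d).
\]
Throughout, we assume identifiability: the distributions $q_k(\cdot\,;m)$, $k=1,\ldots,K$, determine $m$. None of the surveys has to be complete. Inequalities and square roots of vectors are taken coordinatewise, and $|u|\triangleq\sum_cu_c$ for $u\ge0$.

The losses are built from
\[
D[a:b]\triangleq\sum_ca_c\log\frac{a_c}{b_c},\qquad H^2[a:b]\triangleq\sum_c(\sqrt{a_c}-\sqrt{b_c})^2\le D[a:b].
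\]
With infima over all estimators taking values in $\Delta$, define
\[
\RH\triangleq\inf_{\widehat m}\sup_{m\in\Delta}E_mH^2[m:\widehat m]\ \le\
\RKL\triangleq\inf_{\widehat m}\sup_{m\in\Delta}E_mD[m:\widehat m].
\]

The loss in \cite{Sheena} is $D[\widehat m:m]$. Our lower bounds apply to it too, but it is insensitive to coarse data in the worst case. Indeed, suppose that one survey is complete, with size $n\ge d$, and that each answer in the other surveys is possible for at least two cells. An estimator with finite maximum risk for $D[\widehat m:m]$ must assign zero to every cell absent from the complete sample, since the data are then possible when that cell has probability zero. Its loss is therefore at least the total probability of the absent cells. Giving probability $1/n$ to $d-1$ cells shows that its maximum risk is at least $(d-1)/(4n)$. The relative frequencies already have risk at most $(d-1)/n$, by the chi-squared bound. For this reason we work with $\RKL$ and $\RH$.

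Our bounds involve only variances of linear estimators. The estimator
\begin{equation}\label{linear}
\widetilde m_c=a+\sum_k(\text{mean of $h_k(y)$ over the answers $y$ in survey $k$})
\end{equation}
is unbiased for $m_c$ exactly when
\begin{equation}\label{unbiased}
a+\sum_k\sum_yh_k(y)Q_k(y\mid c')=\one\{c'=c\}\quad\text{for all }c'.
\end{equation}
By identifiability, \eqref{unbiased} has a solution. For any vector $u\ge0$, put
\begin{equation}\label{defv}
v_c(u)\triangleq\min\Bigl\{\sum_k\frac1{n_k}\sum_yq_k(y;u)h_k(y)^2\ :\ (a,h)\text{ satisfies \eqref{unbiased}}\Bigr\}.
\end{equation}
This is a weighted least squares problem. At an interior point $m$, its value is the Cram\'er--Rao bound for $m_c$ (Lemma \ref{lem:v}), and the classical first-order risk is $\frac12\sum_cv_c(m)/m_c$. We replace each denominator by the standard error whenever the latter is larger:
\begin{equation}\label{defpsi}
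\psi(m)\triangleq\sum_c\min\Bigl\{\frac{v_c(m)}{m_c},\sqrt{v_c(m)}\Bigr\},\qquad
\Psi\triangleq\sup_{m\in\Delta}\psi(m).
\end{equation}
A ratio with denominator zero is read as $+\infty$ here. Our main result is that, if $\nu\ge2\log_2N$ and $\Psi\le L^{-1/2}$, then
\begin{equation}\label{main}
10^{-4}\,\frac{\Psi}{\sqrt L}\ \le\ \RH\ \le\ \RKL\ \le\ 34\,\Psi .
\end{equation}
There is no condition on the channels beyond identifiability, and no lower bound on the cell probabilities.

Section \ref{sec:theory} proves \eqref{main}, a local version with an explicit estimator, and a sharp rate for coarse surveys. Section \ref{sec:examples} turns these results into required sample sizes and shows that the logarithmic factor is nearly optimal for $\RH$.

The main new step is a recursion for Bayes risks, which turns variance bounds into a Kullback--Leibler bound with no logarithmic loss. Several other ideas are borrowed. Linear estimators are known to be nearly minimax for one functional \cite{JN09,PW}. A Gaussian prior restricted to the parameter set was used by Juditsky and Nemirovski \cite{JN18} for Gaussian observations. We also use the arguments of Le Cam and Assouad (see \cite{Tsybakov}), the median of means (see \cite{LM}), and localization for constrained least squares (see \cite{Chatterjee}).

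\section{Main results}

\subsection{Theoretical Result}\label{sec:theory}
The lemmas used in this section are proved in the Appendix. We begin with the upper bound.

\begin{theo}\label{th:upper}
For any identifiable collection of surveys,
\[
\RKL\le32\,\Psi+2^{-\nu/2}\log d .
\]
In particular, $\RKL\le34\Psi$ if $\nu\ge2\log_2N$.
\end{theo}

\begin{proof}
Form $\nu$ disjoint batches, each containing $\lfloor n_k/\nu\rfloor\ge n_k/(2\nu)$ units of survey $k$ for every $k$. Let $m$ have an arbitrary prior distribution on $\Delta$. Let $\mathcal F_t$ be generated by the first $t$ batches, and put
\[
b^t\triangleq E[m\mid\mathcal F_t],\qquad \rho_t\triangleq E\,D[m:b^t].
\]
Write $\Ent X\triangleq E[X\log X]-EX\log EX$ and $\kl(x,y)\triangleq x\log(x/y)-x+y\ge0$. Then $\rho_0\le\log d$. Since $b^t$ is a martingale,
\begin{equation}\label{mart}
\rho_t=\sum_cE\Ent(m_c\mid\mathcal F_t),\qquad
\rho_t-\rho_{t+s}=\sum_cE\kl(b^{t+s}_c,b^t_c)\ge0 .
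\end{equation}

Fix $t\ge0$ and $s\ge1$ with $t+s\le\nu$, and put $\lambda=2\nu/s\ge1$. Take the minimizer in \eqref{defv} at $u=b^t$, and compute \eqref{linear} from batches $t+1,\ldots,t+s$. The bound on its mean squared error in Lemma \ref{lem:v}(ii) is linear in $m$. Averaging over the posterior therefore replaces $m$ by $b^t$:
\[
E\bigl[\Var(m_c\mid\mathcal F_{t+s})\bigm|\mathcal F_t\bigr]
\le E\bigl[(\widetilde m_c-m_c)^2\bigm|\mathcal F_t\bigr]\le\lambda v_c(b^t).
\]
Apply both inequalities of Lemma \ref{lem:ent} to the law of $m_c$ given $\mathcal F_{t+s}$, with $b=b^t_c$, and take expectations given $\mathcal F_t$. Using Jensen's inequality for the square root, we obtain
\[
E\bigl[\Ent(m_c\mid\mathcal F_{t+s})\bigm|\mathcal F_t\bigr]
\le\lambda\min\Bigl\{\frac{v_c(b^t)}{b^t_c},\sqrt{v_c(b^t)}\Bigr\}
+E\bigl[\kl(b^{t+s}_c,b^t_c)\bigm|\mathcal F_t\bigr].
\]
(If $b_c^t=0$, the left side is zero.) Summing over $c$ and using \eqref{mart} gives $\rho_{t+s}\le\lambda\Psi+\rho_t-\rho_{t+s}$, that is,
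\begin{equation}\label{rec}
2\rho_{t+s}\le\rho_t+\frac Bs,\qquad B\triangleq2\nu\Psi .
\end{equation}

Let $t_0=\lceil\nu/2\rceil$ and $\varepsilon=2^{-t_0}\log d$. Repeated use of \eqref{rec} with $s=1$ gives $\rho_{t_0}\le\varepsilon+B$. We claim that
\[
\rho_{t_0+j-1}\le\varepsilon+8B/j,\qquad 1\le j\le\nu-t_0+1 .
\]
For $j\le8$ this follows from the monotonicity of $\rho_t$. For $j\ge9$, take $s=\lceil j/4\rceil\le j/3$. Then \eqref{rec} and induction give $2\rho_{t_0+j-1}\le\varepsilon+12B/j+4B/j$, which proves the claim. The last value of $j$ is at least $\nu/2$, so $\rho_\nu\le\varepsilon+32\Psi$ for every prior.

Fix $\eta\in(0,1)$ and consider the estimators whose coordinates are all at least $\eta/d$. The sample space is finite, so they form a compact convex set. On this set the risk is convex in the estimator and jointly continuous in the estimator and $m$. For every prior, the member $(1-\eta)b^\nu+(\eta/d,\ldots,\eta/d)$ has Bayes risk at most $\rho_\nu-\log(1-\eta)$. The minimax theorem \cite{Sion} yields $\RKL\le\varepsilon+32\Psi-\log(1-\eta)$, and we let $\eta\to0$.

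Finally, Lemma \ref{lem:v}(iv) at the uniform distribution gives
\[
\Psi\ge\min\bigl\{d/(2N),\sqrt{d/(2N)}\bigr\}\ge(\log d)/(2N).
\]
Hence $2^{-\nu/2}\log d\le2\Psi$ when $\nu\ge2\log_2N$.
\end{proof}

The next theorem holds for all sample sizes and completes the proof of \eqref{main}.

\begin{theo}\label{th:lower}
For any identifiable collection of surveys,
\[
\RH\ge10^{-4}\min\Bigl\{\frac{\Psi}{\sqrt L},\frac1L\Bigr\}.
\]
\end{theo}

\begin{proof}
Fix an interior point $m$. Write $v_c=v_c(m)$ and $\tau=\sum_c\sqrt{v_c}$, and put
\[
\alpha=\frac1{32}\min\Bigl\{1,\frac1{L\tau^2}\Bigr\},\qquad s_c=\sqrt{8\alpha Lv_c},\qquad b=(1-|s|)m+s .
\]
Then $|s|\le1/2$, so $b\in\Delta$ and $b-s/2\ge m/2$. By Lemma \ref{lem:box},
\[
\RH\ge\frac{\alpha}{192}\sum_c\frac{v_c}{b_c}.
\]
If $L\tau^2\le1$, then $\alpha=1/32$. Since $L>4$,
\[
b_c\le m_c+\tfrac12\sqrt{Lv_c}\le\sqrt L\max\{m_c,\sqrt{v_c}\},
\]
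so the sum is at least $\psi(m)/\sqrt L$. If $L\tau^2>1$, the sum is at least $\tau^2$ by the Cauchy--Schwarz inequality, and $\alpha\tau^2=1/(32L)$. In both cases $\RH\ge\min\{\psi(m)/\sqrt L,1/L\}/6144$. Take the supremum over $m$, using Lemma \ref{lem:v}(v).
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} concern the least favorable distribution, and the estimator in Theorem \ref{th:upper} comes from the minimax theorem. We now give an explicit estimator and a rate for each individual $m$. By Lemma \ref{lem:fixed}, there is a unique strictly positive vector $e=e(m)$ with
\begin{equation}\label{fixed}
e=\sqrt{v(m+e)} .
\end{equation}
Its entries are the standard errors computed after every cell has been enlarged by its own standard error. Define
\[
r(m)\triangleq\sum_c\frac{e_c^2}{m_c+e_c}.
\]

Let $T=\lceil\log_2\log_2(4N)\rceil$, $G=\lceil8\log(dTN)\rceil$ and $\Lambda=8TG$, and suppose that $\nu\ge TG$. Form $TG$ disjoint batches, each with $\lfloor n_k/(TG)\rfloor$ units of survey $k$. Start from $u^0=(1,\ldots,1)$, and for $t=0,\ldots,T-1$ proceed as follows.
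\begin{enumerate}
\item For each $c$, solve the least squares problem \eqref{defv} at $u=u^t$.
\item Evaluate the resulting estimator \eqref{linear} on each of $G$ batches not used in earlier rounds. Let $z_c$ be a median of these values.
\item Put $u^{t+1}_c=\max\{0,\ z_c+\sqrt{\Lambda v_c(u^t)}\}$.
\end{enumerate}
The estimator is $\widehat m^\circ\triangleq u^T/|u^T|$, or the uniform distribution if $u^T=0$.

\begin{theo}\label{th:local}
Consider any identifiable collection of surveys and any $m\in\Delta$.

(a) If $\nu\ge TG$, then $D[m:\widehat m^\circ]\le64\Lambda^2r(m)$ with probability at least $1-1/N$, and
\[
E_mH^2[m:\widehat m^\circ]\le66\Lambda^2r(m).
\]

(b) If $r(m)\le1$, then for every estimator $\widehat m$ there is $m'\in\Delta$ such that
\[
D[m:m']\le3r(m),\qquad r(m')\le24\,r(m),\qquad E_{m'}H^2[m':\widehat m]\ge10^{-4}\,\frac{r(m)}{L}.
\]
\end{theo}

\begin{proof}
Write $b=m+e$. If $m\le u\le m+\kappa e$ with $\kappa\ge1$, then $\log x\le x-1$ gives
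\begin{equation}\label{envelope}
D\bigl[m:u/|u|\bigr]\le\sum_{c:\,u_c>0}\frac{(u_c-m_c)^2}{u_c}\le\kappa^2r(m).
\end{equation}
The second inequality holds because $x^2/(m_c+x)$ increases in $x>0$.

(a) Condition on the rounds before round $t$, and suppose that $u^t\ge m$. By Lemma \ref{lem:v}(ii), each batch estimate of $m_c$ has mean squared error at most $2TG\,v_c(u^t)=\Lambda v_c(u^t)/4$. Its error therefore exceeds $\sqrt{\Lambda v_c(u^t)}$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds this level with probability at most $\exp(-G/8)\le1/(dTN)$. Thus, with probability at least $1-1/N$,
\[
m\le u^{t+1}\le m+2\sqrt{\Lambda v(u^t)}\qquad\text{for all }t<T.
\]
On this event we show that $u^t\le m+\kappa_te$, where $\kappa_t=4\Lambda(2N)^{2^{-t}}$. This is true for $t=0$, since $e_c\ge1/(2N)$ by Lemma \ref{lem:fixed}. If it is true for $t$, then $u^t\le\kappa_tb$, so $v_c(u^t)\le\kappa_te_c^2$ by Lemma \ref{lem:v}(i) and \eqref{fixed}. As $2\sqrt{\Lambda\kappa_t}=\kappa_{t+1}$, it is true for $t+1$. Now $\kappa_T\le8\Lambda$, and \eqref{envelope} gives the first assertion. The second follows because $H^2\le2$ and, by Lemma \ref{lem:v}(iv),
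\[
r(m)=\sum_c\frac{v_c(b)}{b_c}\ge\frac{d-1}N .
\]

(b) Since $r(m)=\sum_c(b_c-m_c)^2/b_c\ge|b|-2$, we have $1\le|b|\le3$. Apply Lemma \ref{lem:box} with both of its probability vectors equal to $b/|b|$, and with $\alpha=1/(8L|b|)$. Then $s=e/|b|$ and the hypotheses hold. We obtain $m'$ with $b-e/2\le|b|m'\le b+e/2$ and risk at least
\[
\alpha r(m)/192\ge r(m)/(4608L).
\]
By \eqref{envelope} with $\kappa=3/2$, we have $D[m:m']\le3r(m)$. Also $b/6\le m'\le3b/2$. Let $e'=e(m')$ and $\kappa=\max_ce'_c/e_c$. Then $m'+e'\le(3/2+\kappa)b$, so \eqref{fixed} implies $\kappa\le\sqrt{3/2+\kappa}$, and hence $\kappa\le2$. It follows that $r(m')\le\sum_c4e_c^2/(b_c/6)=24\,r(m)$.
\end{proof}

We return to coarse prior surveys. Call a prior survey \emph{$J$-coarse} if a unit in cell $c$ reports a set $A\ni c$ with probability $\pi(A)$, where $\sum_{A\ni c}\pi(A)=1$ for every $c$, and $\pi(A)=0$ unless $A$ contains at least $J$ cells. The function $\pi$ may differ between units, but is fixed before sampling. This covers any collection of partitions, fixed or random, whose categories merge at least $J$ cells. In the \emph{symmetric} design, each unit reports its own cell together with $J-1$ other cells chosen uniformly at random, as an unordered set.

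\begin{theo}\label{th:coarse}
Let $3\le J\le d/2$. Consider a complete present survey of size $n\ge0$ and a $J$-coarse prior survey of size $n^*\ge0$. Put
\[
\tn\triangleq n+\sqrt{n^*d/J},\qquad \theta\triangleq\Bigl(\frac{\tn}{\max\{\tn,n^*\}}\Bigr)^{1/(J-1)},
\]
and suppose that $\tn\ge d$. Then
\begin{align*}
\RH&\ge\frac1{768}\,\frac{J+d\theta}{\tn}&&\text{for every $J$-coarse design},\\
\RKL&\le354\,\frac{J+d\theta}{\tn}&&\text{for the symmetric design}.
\end{align*}
\end{theo}

\begin{proof}
Let $\gamma_s=\binom{s-1}{J-1}\big/\binom{d-1}{J-1}$. It is zero for $s<J$, and
\begin{equation}\label{gamma}
\bigl((s-J)/d\bigr)^{J-1}\le\gamma_s\le(s/d)^{J-1}\qquad(J\le s\le d).
\end{equation}
For a set $A$ of cells, write $m(A)$ for its probability and $\#A$ for its size.

\emph{Upper bound.} Discard any survey of size less than $\tn/2$. If the present survey is discarded, then $\sqrt{n^*d/J}>\tn/2$. Hence $n^*>\tn^2J/(4d)\ge3\tn/4$, and the prior survey is kept. We bound $\Psi$ for the surveys that remain.

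Suppose that the prior survey is kept. Let $U\ni c$ be a set of $s\ge2J$ cells, let $\beta=(J-1)/(s-1)$, and put
\[
h(A)=\frac{\one\{A\subset U\}\,(\one\{c\in A\}-\beta)}{\gamma_s(1-\beta)} .
\]
Given the cell of the unit, $h(A)$ has mean $1$ and second moment $1/\gamma_s$ for the cell $c$. For another cell of $U$, it has mean $0$ and second moment $\beta/(\gamma_s(1-\beta))$. It vanishes for cells outside $U$. Thus it is unbiased for $m_c$, which also shows identifiability, and
\begin{equation}\label{vU}
v_c(m)\le\frac1{n^*\gamma_s}\Bigl(m_c+\frac{J-1}{s-J}\,m(U\setminus\{c\})\Bigr).
\end{equation}

Every term of $\psi(m)$ is at most $4/\tn$. If the present survey is kept, this follows from $v_c\le m_c/n$. Otherwise, \eqref{vU} with $s=d$ gives $v_c\le(m_c+2J/d)/n^*$. The term is then at most $2/n^*$ if $m_c\ge2J/d$, and at most $2\sqrt{J/(dn^*)}$ if not. Both quantities are at most $4/\tn$. In particular, $\Psi\le4d\theta/\tn$ when $\theta=1$.

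Suppose that $\theta<1$, so that $n^*=\tn\,\theta^{-(J-1)}$ and the prior survey is kept. Rank the cells by increasing probability. Those of rank at most $2J+2d\theta$ contribute at most $8(J+d\theta)/\tn$ to $\psi(m)$. For the cell $c$ of a larger rank $s$, let $U$ consist of the first $s$ cells. Then \eqref{vU} gives $v_c\le2Jm_c/(n^*\gamma_s)$. Put $x=d\theta/(s-J)\le1/2$. By \eqref{gamma}, the term for $c$ is at most
\[
\frac{2Jx^{J-1}}{\tn}\le\frac{6x^2}{\tn}.
\]
These terms sum to at most $3d\theta/\tn$. Hence $\Psi\le11(J+d\theta)/\tn$ in all cases. Finally, $\nu\ge\tn/2$, so
\[
2^{-\nu/2}\log d\le2^{-\tn/4}\log\tn\le5/\tn\le2J/\tn .
\]
Theorem \ref{th:upper} gives the upper bound.

\emph{Lower bound.} Put $\varepsilon=1/(16\tn)$ and
\[
t=\min\bigl\{\lfloor d/2\rfloor,\ \max\{J-1,\lfloor d\theta\rfloor\}\bigr\}\ge(J+d\theta)/6 .
\]
Either $t<J$ or $t\le d\theta$, so $n^*\gamma_t\le\tn$. Let $W$ be a set of $t$ cells, with complement $S$. For $\omega\in\{0,1\}^W$, give probability $\varepsilon\omega_c$ to each $c\in W$. Spread the remaining probability, which is at least $1/2$, equally over $S$.

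Let $m,m'$ correspond to two values of $\omega$ that differ only at $c$. If $A\subset W$, then $(\sqrt{m(A)}-\sqrt{m'(A)})^2\le\varepsilon\one\{c\in A\}$. Otherwise, put $x_A=\#(A\cap S)/\#S>0$. Both $m(A)$ and $m'(A)$ are at least $x_A/2$, and they differ by $\pm\varepsilon(\one\{c\in A\}-x_A)$. Hence
\[
\bigl(\sqrt{m(A)}-\sqrt{m'(A)}\bigr)^2\le\frac{\varepsilon^2}2\Bigl(\frac{\one\{c\in A\}}{x_A}+x_A\Bigr).
\]
Since $\sum_{A\not\subset W}\pi(A)x_A=1$, the squared Hellinger distance between the two laws of one answer is at most
\begin{equation}\label{unit}
\sum_{A\ni c}\pi(A)\Bigl(\varepsilon\one\{A\subset W\}+\frac{\varepsilon^2d}{1+\#(A\cap S)}\Bigr)+\frac{\varepsilon^2}2 .
\end{equation}
For a complete observation, the same calculation gives the bound $\varepsilon+\varepsilon^2/2\le2\varepsilon$. Let $\delta(W,c)$ be the sum of these bounds over all units. It does not depend on $\omega$, and by subadditivity it bounds the squared Hellinger distance between the two laws of the whole data.

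Now choose $W$ uniformly at random, and $c$ uniformly in $W$. Given $c$, a set $A\ni c$ with $\#A\ge J$ lies in $W$ with probability at most $\gamma_t$. Moreover, $\#(A\cap S)$ is hypergeometric. The identity $\binom ai/(i+1)=\binom{a+1}{i+1}/(a+1)$ and Vandermonde's formula give
\[
E\Bigl[\frac1{1+\#(A\cap S)}\Bigm|c\Bigr]\le\frac{d}{\#A\,(\#S+1)}\le\frac2J .
\]
Therefore, by \eqref{unit},
\[
E\,\delta(W,c)\le2n\varepsilon+n^*\gamma_t\varepsilon+n^*\varepsilon^2\Bigl(\frac{2d}J+\frac12\Bigr)\le3\tn\varepsilon+3\tn^2\varepsilon^2<\frac14 .
\]
Fix $W$ for which the average of $\delta(W,c)$ over $c\in W$ is at most $1/4$. Total variation distance is at most Hellinger distance. Apply the two-point inequality \eqref{twopoint} of the Appendix to $\sqrt{\widehat m_c}$ for each $c\in W$, and average over $\omega$. This gives
\[
\RH\ge\frac\varepsilon4\sum_{c\in W}\bigl(1-\sqrt{\delta(W,c)}\bigr)\ge\frac{t\varepsilon}8\ge\frac{J+d\theta}{768\,\tn}.\qedhere
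\]
\end{proof}

\subsection{Examples}\label{sec:examples}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote relations up to absolute constants. By the required sample size (r.s.s.) of a collection of surveys we mean the smallest size of a single complete survey whose minimax risk is no larger. A complete survey of size $n\ge d$ has minimax risk $\asymp d/n$ for both losses. Under the assumptions of Theorem \ref{th:coarse}, the best $J$-coarse design therefore has
\[
\text{r.s.s.}\asymp\frac{d\,\tn}{J+d\theta}.
\]
This has the following consequences.
\begin{itemize}
\item If $n^*\le2^{J-1}\tn$, then $\theta\ge1/2$ and $\text{r.s.s.}\asymp n+\sqrt{n^*d/J}$. With broad categories, the value of the prior survey grows only as the square root of its size. It changes the order of the risk only when $n^*\gg n^2J/d$.
\item With no present survey and $n^*\ge dJ$, the symmetric design has
\[
\RH\asymp\RKL\asymp\sqrt J\Bigl(\frac d{n^*}\Bigr)^{J/(2J-2)}+\frac{J^{3/2}}{\sqrt{n^*d}} .
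\]
For $J=3$ and $3d\le n^*\le d^5$, this is $\asymp(d/n^*)^{3/4}$.
\item These rates are due to rare cells that are reported together with common ones. At the uniform distribution, \eqref{vU} gives $\sum_cv_c/m_c\lesssim Jd/n^*$, which is the usual parametric rate.
\end{itemize}

\bigskip
\noindent\textit{Example 1: One nested prior survey}\\
Take the design of \cite{Sheena}, with $n\ge d$. On the vectors with sum zero, use the squared norm $\sum_cx_c^2/m_c$. The information form of Lemma \ref{lem:v}(iii) is then $n$ times the identity plus $n^*$ times an orthogonal projection of rank $I-1$. Hence $\sum_cv_c(m)/m_c$ is twice \eqref{sheena} at every interior $m$. At the uniform distribution $v_c\le m_c/n\le m_c^2$, so no term in \eqref{defpsi} is truncated. Thus
\[
\Psi=\frac{I-1}{n+n^*}+\frac{d-I}n .
\]
In this sense $\Psi/2$ extends \eqref{sheena} to general surveys.

\bigskip
\noindent\textit{Example 2: A prior survey with misclassification}\\
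Let the present survey be complete. Let the prior survey have $n^*\ge d$ units and use the same cells, but replace each answer by a uniformly chosen cell with probability $\varepsilon\in(0,1/2]$. Then
\[
\Psi\asymp\frac d{\bar n},\qquad\bar n\triangleq n+\min\{n^*,\sqrt{n^*d/\varepsilon}\}.
\]
Indeed, the present frequencies and the corrected prior frequencies give $v_c\le m_c/n$ and $v_c\le4(m_c+\varepsilon/d)/n^*$, so every term of $\psi$ is $\lesssim1/\bar n$. Conversely, take $m_c=1/(2\bar n)$ for all $c\ge2$. Fix such a cell, and let $x_c=1$ and $x_1=-1$, with the other entries zero. The information in the direction $x$ is at most
\[
n(2\bar n+2)+n^*\bigl(\min\{4\bar n,d/\varepsilon\}+4\bigr)\lesssim\bar n^2 .
\]
Thus $v_c\gtrsim\bar n^{-2}$ by Lemma \ref{lem:v}(iii), and $\psi(m)\gtrsim d/\bar n$.

Under the conditions of \eqref{main}, the r.s.s. is therefore $\bar n$, up to a factor of order $\sqrt{\log d}$. The prior survey contributes its full size to $\bar n$ until about one erroneous answer per cell is expected. Beyond that point its contribution grows as $\sqrt{n^*}$.

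\bigskip
\noindent\textit{Example 3: The logarithmic factor}\\
We construct two-category surveys for which $\Psi$ is arbitrarily small and
\begin{equation}\label{gap}
\RH\lesssim\Psi\sqrt{\frac{\log\log d}{\log d}} .
\end{equation}
Let $d=2^\ell$ with $\ell\ge2$, and identify the cells with $c\in\{-1,1\}^\ell$. For each nonempty $S\subset\{1,\ldots,\ell\}$, one survey records $\chi_S(c)=\prod_{i\in S}c_i$. Its size is $n_S=n$ if $S$ is a singleton, and $n_S=d^2n^3$ otherwise.

Let $\mu_S=E_m\chi_S$. By Fourier inversion the linear unbiased estimator is unique, and $v_c(m)=d^{-2}\sum_S(1-\mu_S^2)/n_S$. Hence $\Psi\le\sqrt{2\ell/n}$. The uniform distribution on two opposite cells shows that $\Psi\ge\frac12\sqrt{\ell/n}$. To prove \eqref{gap}, it is enough to find an estimator with Hellinger risk $\lesssim\sigma\triangleq\sqrt{(\log\ell)/n}$.

Write $d\,m_c=g(c)+\langle z,c\rangle$, where $z_i=\mu_{\{i\}}$ and $g=1+\sum_{\#S\ge2}\mu_S\chi_S$. Let $\tilde g$ be $1/n$ plus the plug-in estimate of $g$. By Chebyshev's inequality and a union bound, $g\le\tilde g\le g+2/n$ with probability at least $1-1/n$. Project the vector of sample means $z+\xi$ onto
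\[
\{z':\tilde g(c)+\langle z',c\rangle\ge0\text{ for all }c\},
\]
call the result $\widehat z$, and take $\widehat m_c$ proportional to $\tilde g(c)+\langle\widehat z,c\rangle$. (If the set is empty, use any estimate.)

Condition on a value of $\tilde g$ with $g\le\tilde g\le g+2/n$, and put $f(c)=\tilde g(c)+\langle z,c\rangle\ge0$. Then $x=\widehat z-z$ is the projection of $\xi$ onto the convex set $\mathcal K=\{x':f(c)+\langle x',c\rangle\ge0\text{ for all }c\}$, which contains $0$. Let $\Av$ denote the average over cells. The exceptional event, the error in $\tilde g$ and the normalization contribute $\lesssim1/n$ to the risk. By the triangle inequality, it remains to bound the expectation of
\begin{equation}\label{exloss}
\Av\min\bigl\{|\langle x,c\rangle|,\ \langle x,c\rangle^2/f(c)\bigr\}.
\end{equation}

For $\rho>0$, let $h_\rho(y)=\max\{\langle x',y\rangle:x'\in\mathcal K,\ \|x'\|_2\le\rho\}$. This function is nonnegative, convex and $\rho$-Lipschitz, and $h_\rho(-c)\le f(c)$. Its average $w(\rho)=\Av h_\rho(c)$ is bounded and continuous in $\rho$. Choose the smallest $\rho\ge\sigma$ with $\sigma w(\rho)\le\rho^2$, and write $h=h_\rho$ and $w=w(\rho)$. Either $\rho=\sigma$ or $\sigma w=\rho^2$.

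A convex $\rho$-Lipschitz function of independent random signs has variance at most $4\rho^2$ \cite[Theorem 3.17]{BLM}. The coordinates of $\xi$ are independent and centered, and $E\|\xi\|_\infty^2\lesssim\sigma^2$ by Hoeffding's inequality. With $\xi'$ an independent copy of $\xi$,
\[
Eh(\xi)^2\le Eh(\xi-\xi')^2\le E\|\xi-\xi'\|_\infty^2\,\Av h(c)^2\lesssim\sigma^2(w^2+\rho^2)\le2\rho^4 .
\]
The second inequality holds because $\xi-\xi'$ has independent symmetric coordinates, and $\Av h(a_1c_1,\ldots,a_\ell c_\ell)^2$ is convex and even in each $a_i$. The projection satisfies $\|x\|_2^2\le\langle x,\xi\rangle$. Hence $\|x\|_2\le\max\{\rho,h(\xi)/\rho\}$ and $E\|x\|_2^2\lesssim\rho^2$.

If $\rho=\sigma$, we bound \eqref{exloss} by $\|x\|_2$, whose expectation is $\lesssim\sigma$. Otherwise, Chebyshev's inequality shows that $f(c)<w/2$ for at most a fraction $16\rho^2/w^2$ of the cells. Using the first entry of the minimum on those cells and the second on the rest, we bound \eqref{exloss} by $4\rho\|x\|_2/w+2\|x\|_2^2/w$. Its expectation is $\lesssim\rho^2/w=\sigma$. This proves \eqref{gap}.

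\section{Conclusion}
For identifiable surveys of one population through known channels, the finite-sample risk can be read from Cram\'er--Rao variances, once each cell probability is replaced by its standard error whenever the latter is larger.
\begin{itemize}
\item Under the conditions of \eqref{main}, $\Psi$ determines both minimax risks within a factor of order $\sqrt{\log d}$. For Hellinger loss, Example 3 shows that this factor is optimal up to $\sqrt{\log\log d}$.
\item Under the conditions of Theorem \ref{th:local}, $r(m)$ plays the same role near an individual distribution, up to larger logarithmic factors. It is attained by $O(\log\log N)$ rounds of weighted least squares.
\item The value of a coarse or noisy prior survey need not be proportional to its size. Theorem \ref{th:coarse} gives its exact order for the best non-adaptive $J$-coarse design.
\end{itemize}
The numerical constants have not been optimized. The results compare the best attainable risks, and do not assert that the pooled maximum likelihood estimator attains them. It remains open whether a computationally efficient estimator attains Theorem \ref{th:upper} without logarithmic factors. Unknown channels and differences between the surveyed populations are not treated here.

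\section*{Appendix}

\begin{lemma}\label{lem:v}
(i) The function $v_c$ is nondecreasing in each coordinate, and $v_c(\kappa u)=\kappa v_c(u)$ for $\kappa>0$.

(ii) Suppose that \eqref{unbiased} holds and that \eqref{linear} is computed from a fixed subsample with at least $n_k/\lambda$ units of each survey $k$. Then
\[
E_m(\widetilde m_c-m_c)^2\le\lambda\sum_k\frac1{n_k}\sum_yq_k(y;m)h_k(y)^2 .
\]

(iii) Let $m$ be an interior point of $\Delta$, and let $\mathcal H=\{x:\sum_cx_c=0\}$. The information form
\[
F_m(x,x')\triangleq\sum_kn_k\sum_y\frac{q_k(y;x)q_k(y;x')}{q_k(y;m)}
\]
is an inner product on $\mathcal H$, and $v_c(m)=\max\{x_c^2:x\in\mathcal H,\ F_m(x,x)\le1\}$.

(iv) If $u$ is strictly positive, then $v_c(u)\ge u_c(|u|-u_c)/(N|u|)$.

(v) The supremum defining $\Psi$ may be restricted to interior points.
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{defv}. Part (ii) follows from unbiasedness and independence, since a variance is at most a second moment.

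In (iii), positive definiteness follows from identifiability. If \eqref{unbiased} holds and $x\in\mathcal H$, then $x_c=\sum_k\sum_yh_k(y)q_k(y;x)$. The Cauchy--Schwarz inequality gives $x_c^2\le v_c(m)F_m(x,x)$. Conversely, choose $w\in\mathcal H$ with $F_m(w,x)=x_c$ for all $x\in\mathcal H$, so that the maximum in (iii) equals $F_m(w,w)$. The functions $h_k(y)=n_kq_k(y;w)/q_k(y;m)$ satisfy \eqref{unbiased} for a suitable $a$, and they give the value $F_m(w,w)$ in \eqref{defv}.

For (iv), by homogeneity we may take $u=m\in\Delta$. The Cauchy--Schwarz inequality gives $F_m(x,x)\le N\sum_{c'}x_{c'}^2/m_{c'}$. Apply (iii) in the direction $x_{c'}=\one\{c'=c\}-m_{c'}$.

For (v), let $m^\eta$ be the mixture of $m$ and the uniform distribution with weights $1-\eta$ and $\eta$. By (i), $v(m^\eta)\ge(1-\eta)v(m)$, so $\liminf_{\eta\to0}\psi(m^\eta)\ge\psi(m)$.
\end{proof}

\begin{lemma}\label{lem:ent}
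Let $X\ge0$ be a bounded random variable with mean $a$ and variance $\sigma^2$. Then, for every $b>0$,
\[
\Ent X\le\sigma\qquad\text{and}\qquad\Ent X\le\frac{\sigma^2}b+\kl(a,b).
\]
\end{lemma}

\begin{proof}
We may assume that $a>0$. Jensen's inequality under the probability measure with density $X/a$ gives
\[
\Ent X\le a\log(1+\sigma^2/a^2).
\]
The first assertion follows from $\log(1+x^2)\le x$ for $x\ge0$. If $a\ge b$, the second follows from $\log(1+x)\le x$. Otherwise put $t=a/b<1$. Since $\log z\le tz-1-\log t$,
\[
\Ent X\le\frac{\sigma^2}b+b\,t(t-1-\log t).
\]
The last term is at most $b(t\log t-t+1)=\kl(a,b)$, because $2\log(1/t)\le1/t-t$.
\end{proof}

The lower bounds use the following form of Le Cam's inequality. For two laws $P,P'$, two numbers $a,a'$ and any statistic $Y$,
\begin{equation}\label{twopoint}
E_P(Y-a)^2+E_{P'}(Y-a')^2\ge\tfrac12(a-a')^2\bigl(1-\TV(P,P')\bigr).
\end{equation}
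It follows by integrating $(Y-a)^2+(Y-a')^2\ge\frac12(a-a')^2$ against $\min\{P,P'\}$.

\begin{lemma}\label{lem:box}
Let $m$ be an interior point of $\Delta$, let $0<\alpha\le1/32$, and put $s_c=\sqrt{8\alpha Lv_c(m)}$. Suppose that $b\in\Delta$ satisfies $b-s/2\ge m/2$. Then for every estimator $\widehat m$ there is $m'\in\Delta$ with $b-s/2\le m'\le b+s/2$ and
\[
E_{m'}H^2[m':\widehat m]\ge\frac\alpha{192}\sum_c\frac{v_c(m)}{b_c}.
\]
\end{lemma}

\begin{proof}
Write $v_c=v_c(m)$. Let $X$ be a standard Gaussian vector in the Euclidean space $(\mathcal H,F_m)$. By Lemma \ref{lem:v}(iii), $X_c$ has variance $v_c$. Put $M=b+\sqrt\alpha X$, and let $\mathcal E$ be the event $b-s/2\le M\le b+s/2$. Its complement has probability at most $2d\exp(-L)=1/20$. On $\mathcal E$ we have $M\in\Delta$ and $M\ge m/2$.

Fix $c$. Write $Z=X_c/\sqrt{v_c}=F_m(w,X)$, where $w$ is a unit vector with $w_c=\sqrt{v_c}$. The reflection $X'=X-2Zw$ has the same law as $X$, and $X'_c=-X_c$. Define $M'$ and $\mathcal E'$ from $X'$. The event
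\[
\mathcal E\cap\mathcal E'\cap\{1/2\le|Z|\le1\}
\]
has probability at least $0.29-0.1>1/6$. On this event, bounding each unit's divergence by its chi-squared divergence shows that the Kullback--Leibler divergence between the data laws at $M$ and $M'$ is at most
\[
2F_m(M-M',M-M')=8\alpha Z^2\le1/4 .
\]
Their total variation distance is at most $1/2$ by Pinsker's inequality. Also $M_c+M_c'=2b_c$, so
\[
\bigl(\sqrt{M_c}-\sqrt{M'_c}\bigr)^2\ge\frac{4\alpha Z^2v_c}{4b_c}\ge\frac{\alpha v_c}{4b_c}.
\]
Let $R_c(M)=E_M(\sqrt{\widehat m_c}-\sqrt{M_c})^2$. By \eqref{twopoint}, $R_c(M)+R_c(M')\ge\alpha v_c/(16b_c)$ on the same event. Since $M$ and $M'$ have the same law,
\[
2E\bigl[R_c(M);\mathcal E\bigr]\ge\frac16\cdot\frac{\alpha v_c}{16b_c}.
\]
Sum over $c$. The risk is continuous on the compact set of allowed values of $m'$, and its maximum there is at least $E[\sum_cR_c(M);\mathcal E]$.
\end{proof}

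\begin{lemma}\label{lem:fixed}
For every $m\in\Delta$, equation \eqref{fixed} has exactly one strictly positive solution. It satisfies $e_c\ge1/(2N)$ for all $c$.
\end{lemma}

\begin{proof}
The map $\Phi(e)=\sqrt{v(m+e)}$ is nondecreasing. Let $e^-$ have all coordinates equal to $1/(2N)$. Lemma \ref{lem:v}(iv) and the inequality $xy/(x+y)\ge\min\{x,y\}/2$ give $\Phi(e^-)\ge e^-$. A sufficiently large constant vector $e^+$ satisfies $\Phi(e^+)\le e^+$, by Lemma \ref{lem:v}(i). The Knaster--Tarski theorem gives a fixed point between $e^-$ and $e^+$.

Suppose that $e$ and $e'$ are strictly positive fixed points and that $\kappa=\max_ce'_c/e_c>1$. Then $m+e'\le\kappa(m+e)$, so $e'\le\sqrt\kappa\,e$, a contradiction. Hence $e'\le e$, and by symmetry $e'=e$.
\end{proof}

\end{document}
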